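# Doubly Exponential Iteration Bounds for a Hybrid Algorithm with Single-valued Mappings Satisfying Condition (E)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last-iterate residual of the hybrid algorithm of Onjai-uea and Phuengrattana when its mapping satisfying condition (E) is single-valued. Suppose that the demicontractive mapping is the identity, the viscosity weights are $1/(n+2)$, and the weights of the convex combination are constant. We prove that in $\mathbb R^d$, $d\ge3$, the worst-case residual at a large index $N$ lies between $cN^{-2^{1-d}}$ and $KN^{-2^{-5000d}}$, with $c,K$ independent of $d$. Thus the number of iterations needed to guarantee a fixed small residual is doubly exponential in the dimension. The lower bound holds under condition $(E_1)$, the strongest form of condition (E). Both bounds also hold for the Mann iteration, which therefore has no dimension-free rate of asymptotic regularity on this class.

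*2020 Mathematics Subject Classification:* 47H09; 47J26; 65K15.

*Key words and phrases:* condition (E); Ky Fan inequality; asymptotic regularity; lower bounds; Hilbert spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. The Ky Fan inequality for a bifunction $f$ asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. We write $Sol(f,C)$ for its solution set, and $VI(B,C)$ when $f(x,y)=\langle Bx,y-x\rangle$. The fixed point set of a mapping $S$ is $F(S)$.

In 2011, García-Falset, Llorens-Fuster and Suzuki [5] introduced the following class. A mapping $S$ satisfies *condition* $(E_\nu)$, where $\nu\ge1$, if
$$\|x-Sy\|\le\nu\|x-Sx\|+\|x-y\| \tag{1.1}$$
for all $x,y$ in its domain. It satisfies *condition* $(E)$ if this holds for some $\nu$. For multi-valued mappings one uses distances to $Sy$ and $Sx$. Nonexpansive mappings satisfy $(E_1)$, but (1.1) does not imply continuity.

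In 2019, Onjai-uea and Phuengrattana [10] combined such a mapping with a monotone bifunction $f$, a demicontractive mapping $T$, an inverse strongly monotone mapping $B$ and a contraction $h$. To find a point of $\mathcal F=F(T)\cap F(S)\cap Sol(f,C)\cap VI(B,C)$, they proposed
$$
\begin{cases}
w_n=\operatorname*{argmin}_{w\in C}\left[\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2\right],\\
z_n=\operatorname*{argmin}_{z\in C}\left[\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2\right],\\
y_n=\alpha_nz_n+\beta_nu_n+\gamma_nP_C(I-\mu_n(I-T))z_n+\zeta_nP_C(I-\eta_nB)z_n,\\
x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)y_n,
\end{cases}\tag{1.2}
$$
where $x_1\in C$ and $u_n\in Sz_n$. Their Theorem 3.1 asserts strong convergence and gives no rate.

Under stronger hypotheses, the ingredients of (1.2) have residual rates that do not depend on the dimension. For a nonexpansive mapping, the Mann iteration has residual $O(N^{-1/2})$ [4], and the viscosity iteration with suitable weights has residual $O(N^{-1})$ [12]. The extragradient method for a monotone Lipschitz variational inequality has residual $O(N^{-1/2})$ [3, 6]. Asymptotic regularity also remains uniform [2] under Suzuki's condition (C), which implies $(E_3)$ [13].

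For condition (E) itself, the closest work we know is that of Kohlenbach, Leuştean and Nicolae [8]. They obtain rates of metastability for the Mann iteration. Such a rate locates a long interval of good iterates, but does not control an iterate specified in advance.

In this paper, we determine what kind of rate is possible when $S$ is single-valued. Theorem 3.1 gives a lower bound with exponent $2^{1-d}$ in $\mathbb R^d$, $d\ge3$, for nonincreasing $\sigma_n$ and nondecreasing $\beta_n$. It needs only $f=0$, $B=0$, $T=I$ and condition $(E_1)$. Theorem 3.2 gives an upper bound with exponent $2^{-O(d)}$ for the residuals of $f$, $S$ and $B$ in the full algorithm, with variable parameters. The main tools are an extension theorem for condition $(E_\nu)$ that preserves $\nu$, and a bound, linear in $d$, on the length of a sequence that keeps approaching its own earlier terms. Section 5 shows why the upper bound excludes multi-valued $S$ and the residual of $T$.

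## 2. Preliminaries and Useful Lemmas

We use the following assumptions. They follow from those of [10] when $S$ is single-valued.

**Assumptions $\mathcal A$**

(A1) For $x,y,z\in C$, we have $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, and
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,$$
where $c_1,c_2>0$. Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.

(A2) $S:C\to C$ satisfies $(E_\nu)$. For some $\kappa\in[0,1)$, the mapping $T:C\to C$ satisfies $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for $x\in C$ and $p\in F(T)$.

(A3) $B:C\to H$ satisfies $\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$ with $\delta>0$. The mapping $h:C\to C$ is $\chi$-Lipschitz with $\chi<1$, and $\mathcal F\ne\emptyset$.

(A4) The sequences $\{\lambda_n\}$ and $\{\eta_n\}$ lie in compact subintervals of $(0,1/\max\{2c_1,2c_2\})$ and $(0,2\delta)$, respectively. The weights $\alpha_n,\beta_n,\gamma_n,\zeta_n$ sum to $1$ and have a positive lower bound. Also $\mu_n\in(0,1-\kappa]$ and $\sigma_n\in[0,1)$.

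The *residual* of (1.2) is
$$\rho_n=\|x_n-w_n\|+\|w_n-z_n\|+\|z_n-Sz_n\|+\|z_n-P_C(I-\eta_nB)z_n\|.$$

**Definition 2.1.** We denote by $M_N$ the largest integer $M\le N$ such that $\sigma_n\le1/M$ whenever $N-M<n\le N$.

If $\sigma_n\equiv0$ or $\sigma_n=1/(n+2)$, then $N/2\le M_N\le N$. If $\sigma_n=(n+1)^{-a}$ with $0<a<1$, then $M_N$ has order $N^a$.

Our first lemma plays the role that Kirszbraun's theorem plays for nonexpansive mappings. The extension moves a point according to its most violated constraint, an idea familiar from the relaxation method [9].

**Lemma 2.2.** *Let $Y\subset H$ be finite and nonempty. Every mapping $S:Y\to H$ satisfying $(E_\nu)$ extends to a mapping $H\to H$ satisfying $(E_\nu)$.*

*Proof.* Whenever $Sy$ is defined, put $\varphi_y(x)=\|x-Sy\|-\|x-y\|$. Let
$$\Phi(x)=\max\{0,\max_{a\in Y}\varphi_a(x)\}.$$
Take $y\notin Y$. If $\Phi(y)=0$, set $Sy=y$. Otherwise choose $a\in Y$ with $\varphi_a(y)=\Phi(y)=:r$. Put $b=Sa$ and $R=\|b-a\|\ge r$, and set
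$$Sy=y+\frac rR(b-a).$$
Then $\Phi(x)\le\nu\|x-Sx\|$ for every $x\in H$. It therefore suffices to prove $\varphi_y\le\Phi$ for the points $y$ of the last kind.

Suppose that $t=\varphi_y(x)>0$, and put $s=\|x-y\|$ and $\ell=\|y-a\|$. The triangle inequality gives
$$t\le r\le2s+t,\qquad R\le2\ell+r.$$
Expanding $\|x-Sy\|^2=(s+t)^2$, we find $-2\langle x-y,b-a\rangle=\frac Rr(2st+t^2-r^2)$. Since $\|y-b\|=\ell+r$,
$$\|x-b\|^2-\|x-a\|^2=r^2+2r\ell+\frac Rr(2st+t^2-r^2).$$
Using $\|x-a\|\le s+\ell$ and $2st+t^2\ge rt$, we obtain
$$
\begin{aligned}
\|x-b\|^2-(\|x-a\|+t)^2&\ge2\ell(r-t)+\Big(\frac Rr-1\Big)(2st+t^2-r^2)\\
&\ge(r-t)(2\ell+r-R)\ge0.
\end{aligned}
$$
Hence $t\le\varphi_a(x)\le\Phi(x)$. □

The next lemma ends with the classical comparison of trace and Hilbert–Schmidt norm; see, for example, [1]. The main work is to handle steps of very different lengths.

**Lemma 2.3.** *Let $x_0,\dots,x_J\in\mathbb R^d$ and $\epsilon>0$ satisfy*

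(i) $\|x_j-x_{k+1}\|^2\le\|x_j-x_k\|^2+\epsilon$ *for* $0\le j<k<J$;

(ii) $\|x_{k+1}-x_k\|^2\ge2J\epsilon$ *for* $0\le k<J$.

*Then $J\le4288d$.*

*Proof.* Let $e_0,\dots,e_J$ be an orthonormal basis of $\mathbb R^{J+1}$, and put $p_k=(x_k,\sqrt{(J-k)\epsilon}\,e_k)$. By (i),
$$A_{jk}:=\|p_j-p_k\|^2-\|p_j-p_{k+1}\|^2\ge0\qquad(j<k<J).$$
Write $g_k=p_{k+1}-p_k$, $q_k=p_k-p_J$ and $L_k=\operatorname{diam}\{p_k,\dots,p_J\}$. All points after $p_k$ are within $\|g_k\|$ of it. Together with (ii), this gives
$$0<\|g_k\|^2\le L_k^2\le4\|g_k\|^2\le8\|x_{k+1}-x_k\|^2\qquad(k<J). \tag{2.1}$$
Moreover,
$$B_{jk}:=\sum_{i=k}^{J-1}A_{ji}=\|q_k\|^2-2\langle q_j,q_k\rangle\ge0\qquad(j<k<J). \tag{2.2}$$

Fix $j\le J-2$. We claim that
$$\sum_{k=j+1}^{J-1}A_{jk}^2/L_k^2\le64L_j^2. \tag{2.3}$$
Put $k_0=j+1$. While $k_t<J$, let $k_{t+1}$ be the first index $k>k_t$ with $L_k\le L_{k_t}/2$. For those $t$ with $k_t<J$, set $b_t=B_{j,k_t}/L_{k_t}$, and let $b=(\sum_tb_t^2)^{1/2}$. The terms of (2.3) with $k_t\le k<k_{t+1}$ sum to at most $4b_t^2$, so it suffices to show $b\le4L_j$.

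Let $v=\sum_tb_tq_{k_t}/L_{k_t}$. By (2.2), $2\langle q_{k_s},q_{k_t}\rangle\le L_{k_t}^2$ for $s<t$. Thus
$$\|v\|^2\le b^2+\sum_{s<t}2^{s-t}b_sb_t\le2b^2.$$
Using (2.2) again, with $L_{k_t}\le2^{-t}L_j$, we get
$$b^2=\sum_tb_t\frac{\|q_{k_t}\|^2}{L_{k_t}}-2\langle q_j,v\rangle\le\Big(\frac2{\sqrt3}+2\sqrt2\Big)L_jb\le4L_jb.$$
This proves (2.3).

Put $\hat g_k=g_k/L_k$. For $k\ge j+2$, the number $2\langle g_j,g_k\rangle=A_{j+1,k}-A_{jk}$ is a difference of nonnegative numbers. Hence (2.3) gives $\sum_{k\ge j+2}\langle\hat g_j,\hat g_k\rangle^2\le32$. The operator $G=\sum_{k<J}\hat g_k\otimes\hat g_k$ therefore satisfies
$$\|G\|_{HS}^2=\sum_{j,k}\langle\hat g_j,\hat g_k\rangle^2\le67J.$$
If $P$ is the orthogonal projection onto $\mathbb R^d$, then (2.1) yields $J/8\le\operatorname{tr}(PG)\le\sqrt{67Jd}$. □

**Lemma 2.4.** *Let Assumptions $\mathcal A$ hold, and let $p\in\mathcal F$ satisfy $\|x_1-p\|\le1$ and $\|h(p)-p\|\le1-\chi$. There is $K\ge1$, depending only on $\nu,\kappa,c_1,c_2$ and the bounds in* (A4), *such that for all $m,n$,*
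$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\rho_n^2/K+K(\sigma_n+\mu_n), \tag{2.4}$$
$$\|x_{n+1}-x_m\|^2\le\|x_n-x_m\|^2-\rho_n^2/K+K(\rho_m+\sigma_n+\mu_n). \tag{2.5}$$
*If $T=I$, the terms $\mu_n$ may be omitted.*

*Proof.* The constant $c>0$ and the implied constants below depend only on the stated quantities. Put $\xi_n=\|x_n-w_n\|+\|w_n-z_n\|$ and $v_n=P_C(I-\eta_nB)z_n$.

We begin with the usual extragradient estimate [11]. For $y\in C$, the two minimizations give
$$\lambda_n(f(w_n,y)-f(w_n,z_n))\ge\langle x_n-z_n,y-z_n\rangle,$$
$$\lambda_n(f(x_n,z_n)-f(x_n,w_n))\ge\langle x_n-w_n,z_n-w_n\rangle.$$
Adding these and applying (A1) and (A4), we obtain
$$\|z_n-y\|^2\le\|x_n-y\|^2-c\xi_n^2+2\lambda_nf(w_n,y). \tag{2.6}$$
For $y=p$ the last term is nonpositive.

The mapping $P_C(I-\eta_nB)$ is nonexpansive and fixes $p$. By (A2), neither $S$ nor $P_C(I-\mu_n(I-T))$ increases the distance to $p$. By induction, $x_n,h(x_n),z_n,Sz_n,v_n,y_n$ are all within distance $1$ of $p$, and $\rho_n=O(1)$. Also (A2) gives $\|z_n-Tz_n\|\le2/(1-\kappa)$. Hence
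$$\bar y_n:=(\alpha_n+\gamma_n)z_n+\beta_nSz_n+\zeta_nv_n$$
satisfies $\|x_{n+1}-\bar y_n\|=O(\sigma_n+\mu_n)$, without $\mu_n$ if $T=I$. For every $y$, the identity for the squared norm of a convex combination gives
$$
\begin{aligned}
\|\bar y_n-y\|^2\le{}&(\alpha_n+\gamma_n)\|z_n-y\|^2+\beta_n\|Sz_n-y\|^2+\zeta_n\|v_n-y\|^2\\
&-c\|z_n-Sz_n\|^2-c\|z_n-v_n\|^2.
\end{aligned}\tag{2.7}
$$
Taking $y=p$ in (2.6) and (2.7) proves (2.4).

Next, (2.6) at the index $m$ with $y=w_n$ gives $f(w_n,w_m)\le-f(w_m,w_n)\le O(\rho_m)$. Apply (2.6) at the index $n$ with $y=w_m$. Interchanging $w_m,z_m,x_m$ changes the squared distances involved by $O(\rho_m)$, so
$$\|z_n-z_m\|^2\le\|x_n-x_m\|^2-c\xi_n^2+O(\rho_m).$$
By (1.1), $\|Sz_n-z_m\|\le\|z_n-z_m\|+\nu\rho_m$. With $t=\eta_n/\eta_m$, the characterization of the projection gives
$$v_m=P_C\big(v_m+t(z_m-\eta_mBz_m-v_m)\big)=P_C\big(z_m-\eta_nBz_m+(t-1)(z_m-v_m)\big).$$
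Hence $\|v_n-z_m\|\le\|z_n-z_m\|+O(\rho_m)$. Now (2.7) with $y=z_m$ proves (2.5). □

## 3. Main Results

We start with the lower bound. If $C=H$, $f=0$, $B=0$, $T=I$ and $h\equiv x_1$, then (1.2) becomes
$$x_{n+1}=\sigma_nx_1+(1-\sigma_n)\big((1-\beta_n)x_n+\beta_nSx_n\big), \tag{3.1}$$
and $\rho_n=\|x_n-Sx_n\|$.

**Theorem 3.1.** *For each $\beta\in(0,1)$ there are $c>0$ and $M_0$ with the following property. Let $\{\sigma_n\}\subset[0,1)$ be nonincreasing and $\{\beta_n\}\subset[\beta,1)$ be nondecreasing. For every $d\ge3$ and every $N$ with $M_N\ge M_0$, there are a mapping $S:\mathbb R^d\to\mathbb R^d$ satisfying $(E_1)$ with $S0=0$, and a point $x_1$ with $\|x_1\|\le1$, such that the sequence* (3.1) *satisfies*
$$\|x_N-Sx_N\|\ge c\,M_N^{-2^{1-d}}.$$

The orbit will follow a curve through successive coordinate planes, as in Hundal's example [7], while oscillating in one further coordinate. Along an arc traversed at speed about $v$, the oscillation can grow to about $\sqrt v$. Condition $(E_1)$ then allows the next arc to be traversed at this larger speed.

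*Proof.* Put $M=M_N$. Throughout, $M_0$ is sufficiently large in terms of $\beta$.

We may assume $2^{d-1}\le\sqrt M$. Otherwise we construct the orbit in a subspace of the largest dimension $d'$ with this property, and use $M^{-2^{1-d'}}\ge M^{-2/\sqrt M}\ge1/5$. Put $J=d-2$ and
$$\theta=\frac1{250},\qquad\Lambda=20000,\qquad\varepsilon=\frac{\beta\theta}{40\Lambda},\qquad v_*=\frac\Lambda{\beta M}.$$

**Step 1. The curve.** Let $e_1,\dots,e_{J+1}$ be the standard basis of $\mathbb R^{d-1}$. Define $e(s)=e_1$ on $[-1,1]$, and
$$e(k+t)=\cos(\pi t/2)\,e_k+\sin(\pi t/2)\,e_{k+1}\qquad(1\le k\le J,\ 0\le t\le1).$$
For $s\in[-1,J+1]$, let
$$R(s)=2+2^{1-s}-2^{s-J-1},\qquad\psi(s)=2^{1-s}+2^{s-J-1},\qquad\Gamma(s)=R(s)e(s).$$
Then $1\le R\le6$ and $R'=-\psi\ln2$. Moreover,
$$\tfrac14\min\{1,|s-t|\}\le\|\Gamma(s)-\Gamma(t)\|\le5|s-t|. \tag{3.2}$$
The upper estimate follows by differentiation. For the lower one, the middle term dominates both $|R(s)-R(t)|$ and $\|e(s)-e(t)\|$. The first of these is at least $|s-t|/2$ when $s,t\le1$. The second is at least $\frac12\min\{1,|s-t|\}$ when $s,t\ge1$, as one checks for equal, adjacent and nonadjacent arcs. If $t<1<s$, apply these bounds to $[t,1]$ and $[1,s]$.

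**Step 2. Amplitudes and speeds.** Set
$$A_k=\varepsilon\,2^{k-J-1}\omega^{2^{J+1-k}}\qquad(0\le k\le J+1),$$
where $\omega>0$ is determined by $\theta A_0=v_*$. Since $2^{J+1}\le\sqrt M$ and $M$ is large,
$$M^{-2^{1-d}}\le\omega\le1. \tag{3.3}$$
Thus $A_{J+1}\le\varepsilon$, and for $0\le k\le J$,
$$A_{k+1}\ge2A_k,\qquad A_{k+1}^2=4\varepsilon\,2^{k-J-1}A_k\le2\varepsilon A_k. \tag{3.4}$$

Let $a$ and $v$ be the continuous functions that are constant on $[-1,1]$, affine on each $[k,k+1]$, and satisfy
$$a(k)=A_k,\qquad v(k)=\theta A_{k-1}\qquad(1\le k\le J+1).$$
Put $r=\sqrt{a^2+v^2}$. All three functions are nondecreasing, and $v_*\le v\le\theta a$. We have
$$r^2\le\frac{8\varepsilon}\theta\,\psi v,\qquad\psi v\ge\frac{v_*}2. \tag{3.5}$$
Indeed, on $[k,k+1]$ with $k\ge1$, convexity of the square and (3.4) give $a^2\le4\varepsilon2^{k-J-1}v/\theta\le4\varepsilon\psi v/\theta$. There we also have $\psi\ge2^{-k}$ and $v\ge2^{k-1}v_*$. On $[-1,1]$, use (3.4) and $\psi\ge1$.

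**Step 3. The first $d-1$ coordinates.** Put $U=\Gamma(-1)$. We construct $-1=s_1<\dots<s_{N+1}=J+1$ and vectors $V_n$ such that $X_n=\Gamma(s_n)$ satisfies
$$(1-\sigma_n)\beta_nV_n=X_{n+1}-X_n+\sigma_n(X_n-U). \tag{3.6}$$

We first work backwards from $s_{N+1}=J+1$. Suppose that $s_{n+1}>0$ and $n>N-M$, so that $\sigma_n\le1/M$. Regard (3.6) as defining $V_n$ as a function of $s_n$. At $s_n=s_{n+1}$ its norm is at most $24/(\beta M)<v_*$. At $s_n=s_{n+1}-\frac12$ its norm is at least $\frac18-\frac{12}M>\varepsilon$. We can therefore choose $s_n$ strictly between these values with
$$\|V_n\|=v(s_n).$$
By (3.2) and (3.6), $5(s_{n+1}-s_n)\ge\beta_nv(s_n)/2-12/M$. Hence
$$s_{n+1}-s_n\ge\frac{\beta_nv(s_n)}{20}\ge\frac1M. \tag{3.7}$$
For $0\le k\le J$, at most $1+40\cdot2^{-k}M/\Lambda$ of these parameters lie in $[k,k+1)$. Since $J+2+80M/\Lambda\le M/2$, the process reaches an index $n_1\ge N+1-M/2$ with $s_{n_1}\in(-\frac12,0]$. We stop there.

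For the earlier indices, define $t_1=0$ and $t_{n+1}=(1-\sigma_n)(t_n+\beta_n)$. The monotonicity of the weights implies, by induction, that $\{t_n\}$ is strictly increasing. Also
$$\beta M/8\le t_{n_1}\le2M.$$
For the lower bound, there are at least $M/2$ indices between $N-M$ and $n_1$, and each contributes at least $\beta(1-1/M)^M\ge\beta/4$. The upper bound is clear if $M=N$. If $M<N$, maximality of $M$ gives $\sigma_n>1/(M+1)$ for $n\le N-M$. Then $t_{N-M+1}\le M$ by induction, and each later step adds at most $1$.

Choose $V>0$ with $Vt_{n_1}=R(-1)-R(s_{n_1})$. This difference lies in $[1,3]$, so
$$\frac1{2M}\le V\le v_*.$$
For $n<n_1$, put $X_n=U-Vt_ne_1$ and $V_n=-Ve_1$. These points have the form $\Gamma(s_n)$ with increasing $s_n\in[-1,s_{n_1})$, and (3.6) holds.

Write $r_n=r(s_n)$. We claim that
$$\langle V_n,X_n\rangle\le-10r_n^2\qquad(1\le n\le N). \tag{3.8}$$
For $n<n_1$, the left side is at most $-1/(2M)=-20\varepsilon A_0$, whereas $r_n^2\le2A_1^2\le2\varepsilon A_0$.

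For $n\ge n_1$, the Cauchy–Schwarz inequality and $R\ge1$ give
$$\langle X_{n+1}-X_n,X_n\rangle\le R(s_{n+1})-R(s_n)\le-\tfrac13\psi(s_n)(s_{n+1}-s_n).$$
By (3.5)–(3.7),
$$(1-\sigma_n)\beta_n\langle V_n,X_n\rangle\le-\frac{\beta_n\psi(s_n)v(s_n)}{60}+\frac{72}M\le-\frac{\beta_n\psi(s_n)v(s_n)}{120}.$$
Hence $\langle V_n,X_n\rangle\le-\theta r_n^2/(960\varepsilon)$, which proves (3.8).

**Step 4. The last coordinate.** Put $b_n=(r_n^2-\|V_n\|^2)^{1/2}$. This is constant for $n<n_1$ and equals $a(s_n)$ for $n\ge n_1$. Define
$$\tau_1=0,\qquad\tau_{n+1}=(1-\sigma_n)\big(\tau_n+(-1)^n\beta_nb_n\big),$$
$$x_n=(X_n,\tau_n),\qquad g_n=(V_n,(-1)^nb_n).$$
Then $\|g_n\|=r_n$ and $x_{n+1}=\sigma_nx_1+(1-\sigma_n)(x_n+\beta_ng_n)$.

With $\pi_{i,n}=\prod_{l=i}^{n-1}(1-\sigma_l)$, we have for $m<n$
$$\tau_n=\pi_{m,n}\tau_m+\sum_{i=m}^{n-1}(-1)^i\beta_ib_i\pi_{i,n}.$$
The moduli of the summands are nondecreasing on each of the ranges $i<n_1$ and $i\ge n_1$. An alternating sum with nondecreasing moduli lies between zero and its last term. Taking $m=1$, we get
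$$|\tau_n|\le2r_n. \tag{3.9}$$
For $n_1\le m<n$, the same observation and (3.7) give
$$(-1)^n(\tau_n-\tau_m)\le(1-\pi_{m,n})|\tau_m|\le\frac{2r_m(n-m)}M\le2r_m(s_n-s_m). \tag{3.10}$$

**Step 5. Condition $(E_1)$.** The points $0,x_1,\dots,x_N$ are distinct. Define $S0=0$ and $Sx_n=x_n+g_n$. We verify (1.1) with $\nu=1$ on this finite set.

The case $y=0$ is trivial. The case $x=0$, $y=x_n$ follows from (3.8) and (3.9), because
$$\|Sx_n\|^2-\|x_n\|^2\le r_n^2-20r_n^2+4r_n^2<0.$$

Let $x=x_m$ and $y=x_n$. If $r_n\le r_m$, the triangle inequality suffices. Otherwise $m<n$ and $s_n\in[k,k+1)$ for some $k$ with $1\le k\le J$. Put $\Delta=\|X_n-X_m\|$. After squaring (1.1), it is enough to show
$$E:=r_n^2-r_m^2+2\langle V_n,X_n-X_m\rangle+2(-1)^nb_n(\tau_n-\tau_m)\le2r_m\Delta. \tag{3.11}$$
Let $\xi=1$ if $k=1$, and $\xi=\min\{1,\max\{0,s_m-k+1\}\}$ if $k\ge2$. Then
$$r_m\ge\xi A_k,\qquad\|V_n\|\le\theta A_k,\qquad v_*\le\theta r_m. \tag{3.12}$$

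*Case 1.* Suppose that $s_n-s_m\ge\frac12$, so that $\Delta\ge\frac18$. By (3.6), $V_n$ is the sum of a vector of norm at most $v_*$ and a vector in $\operatorname{span}\{e_i:i\ge k\}$ of norm at most $2\theta A_k$. The projection of $X_m$ onto this span has norm at most $10\xi$. Thus
$$|\langle V_n,X_m\rangle|\le6v_*+20\theta\xi A_k\le26\theta r_m.$$
By (3.8) and (3.9),
$$E\le r_n^2-20r_n^2+52\theta r_m+8r_n^2\le r_m/4\le2r_m\Delta.$$

*Case 2.* Suppose that $s_n-s_m<\frac12$. Then $m\ge n_1$, $\xi\ge\frac12$ and $s_n-s_m\le4\Delta$. By (3.4) and (3.12), the Lipschitz constant of $r^2$ on $[-1,k+1]$ is at most
$$4A_{k+1}^2\le8\varepsilon A_k\le16\varepsilon r_m.$$
Also $\|V_n\|\le2\theta r_m$ and $b_n\le\varepsilon$. Using (3.10), we obtain
$$E\le(64\varepsilon+4\theta+16\varepsilon)r_m\Delta\le2r_m\Delta.$$

This proves (3.11). By Lemma 2.2, $S$ extends to $\mathbb R^d$ with condition $(E_1)$, and $x_1,\dots,x_N$ are its iterates (3.1). Finally, $\|x_1\|\le6$, and $s_N>J+\frac12$ gives $r_N\ge A_{J+1}/2=\varepsilon\omega/2$. Rescaling by $1/6$ and using (3.3) completes the proof. □

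We next show that a polynomial rate does hold in each fixed dimension.

**Theorem 3.2.** *Let $H=\mathbb R^d$, let Assumptions $\mathcal A$ hold, and let $\{x_n\}$ be generated by* (1.2). *For $p\in\mathcal F$, put*
$$D=\max\Big\{\|x_1-p\|,\frac{\|h(p)-p\|}{1-\chi}\Big\}.$$
*Let $1\le M\le N$ be integers such that $\sigma_n\le1/M$ and $\mu_n\le1/M$ whenever $N-M<n\le N$. Then*
$$\rho_N\le K_0D\,M^{-2^{-5000d}},$$
*where $K_0$ depends only on $\nu,\kappa,c_1,c_2$ and the bounds in* (A4). *If $T=I$, the condition on $\mu_n$ is unnecessary, and one may take $M=M_N$.*

*Proof.* The case $D=0$ is trivial, and by rescaling we may assume $D=1$. By Lemma 2.4, after enlarging $K$,
$$\sum_{N-M<n\le N}\rho_n^2\le K, \tag{3.13}$$
and, for $N-M<n\le N$ and all $m$,
$$\|x_{n+1}-x_m\|^2\le\|x_n-x_m\|^2-\rho_n^2/K+K(\rho_m+1/M). \tag{3.14}$$
Put $J=4289d$ and $Q=\lfloor M^{2^{-J-1}}\rfloor$. We claim that
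$$\rho_N^2/K\le18JK^2M^{-2^{-J-1}}. \tag{3.15}$$

If $Q=1$, this follows from (3.13). Let $Q\ge2$, and define $W_J=1$ and $W_j=(QW_{j+1})^2$ for $0\le j<J$. Then $W_0=Q^{2^{J+1}-2}\le M$ and $W_j-W_{j+1}\ge W_j/2$. Put $n_J=N$. By (3.13), for each $j<J$ there is an index $n_j$ with
$$N-W_j<n_j\le N-W_{j+1},\qquad\rho_{n_j}\le\frac{\sqrt{2K}}{QW_{j+1}}.$$

Take $m=n_j$ in (3.14). There are at most $W_{j+1}$ indices $n$ with $n_{j+1}\le n\le N$, and $M\ge QW_{j+1}$. So the last terms of (3.14) for these indices sum to at most $\epsilon:=3K^2/Q$.

Summing over $n_k\le n<n_{k+1}$, where $j<k<J$, shows that $x_{n_0},\dots,x_{n_J}$ satisfy condition (i) of Lemma 2.3. Summing over $n_{j+1}\le n\le N$ gives
$$0\le\|x_{n_{j+1}}-x_{n_j}\|^2-\rho_N^2/K+\epsilon\qquad(0\le j<J).$$
Since $J>4288d$, condition (ii) of that lemma fails for some $j$. Hence $\rho_N^2/K\le(2J+1)\epsilon\le9JK^2/Q$, which implies (3.15).

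By (3.13), $\rho_N^2/K\le1$, so this number is at most its own $J$-th root. Therefore
$$\rho_N^2\le K(18JK^2)^{1/J}M^{-2^{-J-1}/J}.$$
The factor $(18JK^2)^{1/J}$ is bounded independently of $d$, and $J2^{J+2}\le2^{5000d}$. □

**Remark 3.3.**

(1) The data in Theorem 3.1 satisfy all the hypotheses that [10, Theorem 3.1] places on $f,T,S,B$ and $h$. The weights $\sigma_n=1/(n+2)$ and $\beta_n=n/(10n+3)$ of [10, Example 5.1] are covered. So no dimension-free residual rate can be added to that theorem.

(2) Together, the theorems show that the best exponent is $2^{-\Theta(d)}$. We do not determine the constant implicit in $\Theta(d)$. The mapping in Theorem 3.1 depends on $N$ and is not claimed to be continuous.

## 4. Application to the Mann and Halpern Iterations

Fix $\nu\ge1$ and $\beta_n\equiv\beta\in(0,1)$, and take either $\sigma_n\equiv0$ or $\sigma_n=1/(n+2)$ in (3.1). Let $\mathcal R(N,d)$ be the supremum of $\|x_N-Sx_N\|$ over all $x_1$ and all mappings $S:\mathbb R^d\to\mathbb R^d$ that satisfy $(E_\nu)$ and have a fixed point within distance $1$ of $x_1$. Let $\mathcal N(\epsilon,d)$ be the least index from which $\mathcal R(N,d)\le\epsilon$ always holds.

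**Theorem 4.1.** *There are positive constants $c,K,N_0,\epsilon_0$, depending only on $\beta$ and $\nu$, such that for $d\ge3$, $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,*
$$cN^{-2^{1-d}}\le\mathcal R(N,d)\le KN^{-2^{-5000d}},$$
$$(c/\epsilon)^{2^{d-1}}\le\mathcal N(\epsilon,d)\le(K/\epsilon)^{2^{5000d}}.$$

*Proof.* Take $\alpha_n=\gamma_n=\zeta_n=(1-\beta)/3$. Since $N/2\le M_N\le N$ and $(E_1)$ implies $(E_\nu)$, the first line follows from Theorems 3.1 and 3.2. Solving it for $N$ gives the second, after enlarging $K$. □

Thus the nonexpansive rate $O(N^{-1/2})$ already fails in $\mathbb R^3$. A dimension of order $\log\log N$ suffices to keep the $N$-th residual above a fixed positive constant. In infinite dimension, a single mapping defeats any prescribed rate.

**Corollary 4.2.** *For the weights above and every positive sequence $\epsilon_n\to0$, there are $S:\ell^2\to\ell^2$ satisfying $(E_1)$ with $S0=0$, and $x_1$ with $\|x_1\|\le1$, such that $\|x_n-Sx_n\|\ge\epsilon_n$ for infinitely many $n$.*

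*Proof.* Let $c$ be as in Theorem 3.1. Choose large indices $N_1<N_2<\cdots$ with $\epsilon_{N_i}\le c2^{-i-1}$, and dimensions $d_i\ge3$ with $2^{d_i-1}\ge\log_2N_i$. Take the example of Theorem 3.1 for $(N_i,d_i)$, rescaled by $2^{-i}$, and call its mapping $S_i$.

Since $\|S_ix\|\le\|x\|$, the mapping $S=\bigoplus_iS_i$ is defined on the Hilbert sum of these spaces. It satisfies $(E_1)$ by Minkowski's inequality. The iteration acts separately on the summands, and the $i$-th summand has residual at least $c2^{-i-1}$ at the index $N_i$. □

## 5. Examples

We close with two examples that explain the restrictions in Theorem 3.2. In both, $f=0$, $B=0$, $h\equiv x_1$ and $\sigma_n=1/(n+2)$.

**Example 5.1.** For multi-valued $S$ with arbitrary selections, there is no uniform rate even in the plane. Let $C=\mathbb R^2$ and $0<t<1$. For $x=(x^{(1)},x^{(2)})$, let $Sx$ be the closed disc about $0$ of radius
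$$\min\{(1-t)\|x\|,|x^{(1)}|\}.$$
This mapping is nonexpansive for the Pompeiu–Hausdorff metric, with $F(S)=\{0\}$ and $S0=\{0\}$. So it is quasi-nonexpansive and satisfies $(E_1)$.

Start at $x_1=(1,0)$. Select $u_n=(1-t)x_n$ for $n<N-1$, and $u_{N-1}=(0,(1-t)\|x_{N-1}\|)$. Then $\|x_N\|\le1$, and
$$\operatorname{dist}(x_N,Sx_N)\ge\|x_N\|-|x_N^{(1)}|\ge\tfrac12\big(x_N^{(2)}\big)^2.$$
As $t\to0$, the right side tends to $\frac12(1-\sigma_{N-1})^2\beta_{N-1}^2$, which is bounded below independently of $N$.

**Example 5.2.** The residual of $T$ need not tend to zero. Let $C=[0,1]$, $S=I$, $T\equiv0$, $x_1=1$ and $\mu_n=\sigma_n^2$. Then $y_n=(1-\gamma_n\mu_n)x_n$, and so
$$(n+2)(1-x_{n+1})\le(n+1)(1-x_n)+\frac1{n+2}.$$
Hence $x_n\to1$, although $\mathcal F=\{0\}$. All the hypotheses of [10, Theorem 3.1] hold here, so its conclusion concerning $F(T)$ needs an additional assumption. None of our proofs uses that theorem.

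## References

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., **18**(2009), 3–15.

[2] A. Betiuk-Pilarska and A. Wiśnicki, *On the Suzuki nonexpansive-type mappings*, Ann. Funct. Anal., **4**(2013), 72–86.

[3] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228.

[4] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199**(2014), 757–772.

[5] J. García-Falset, E. Llorens-Fuster and T. Suzuki, *Fixed point theory for a class of generalized nonexpansive mappings*, J. Math. Anal. Appl., **375**(2011), 185–195.

[6] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS 2022, PMLR **151**; arXiv:2110.04261.

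[7] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35–61.

[8] U. Kohlenbach, L. Leuştean and A. Nicolae, *Quantitative results on Fejér monotone sequences*, Commun. Contemp. Math., **20**(2018), 1750015.

[9] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., **6**(1954), 393–404.

[10] N. Onjai-uea and W. Phuengrattana, *Hybrid algorithms for Ky Fan inequalities and common fixed points of demicontractive single-valued and quasi-nonexpansive multi-valued mappings*, Kyungpook Math. J., **59**(2019), 703–723.

[11] T. D. Quoc, L. D. Muu and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57**(2008), 749–776.

[12] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640–660.

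[13] T. Suzuki, *Fixed point theorems and convergence theorems for some generalized nonexpansive mappings*, J. Math. Anal. Appl., **340**(2008), 1088–1095.
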